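# Presidential Priming Campaigns with a Vote-Share Goal: Mixed Equilibrium Existence Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the priming game of Shaki, Aumann and Kraus, candidates spend their budgets on making issues salient. When they care first about winning and second about their share of the votes, a Nash equilibrium may fail to exist. We ask whether the games that have one can be recognized, and show that they cannot. For both presidential utilities with a secondary goal, the existence of an exact mixed equilibrium is $\Sigma^1_1$-complete. Hardness holds with one voter, fixed numbers of candidates and issues, and only two candidates with a positive budget. With one positive budget the problem is decidable. We also construct a one-parameter family of games in which the parameters admitting an equilibrium form a non-Borel set. The existence of a finite-support equilibrium is equivalent to the halting problem.

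## 1 Introduction

A campaign can move an election without changing any opinion, by changing which issues the voters have in mind. This effect is called *priming* (Bartels 2006). Shaki, Aumann and Kraus (2025), henceforth SAK, model it as a game in which each candidate divides a budget among the issues.

For parliamentary elections, and for races with two candidates, SAK prove that an equilibrium exists and give algorithms that find one. For larger presidential races in which vote share also matters, they exhibit games with no equilibrium. The natural improvement would be to determine which of these races have an equilibrium, and to compute one when they do. This looks feasible: the game is played once, the strategy sets are simplices, and linear inequalities determine the winner. We prove that both tasks are impossible.

### 1.1 Summary of Results

Our results apply to each of SAK's two presidential utilities with a secondary goal, $u_{plus}$ and $u_{max}$. Equilibria are exact and may be mixed. A candidate is *active* if its budget is positive.

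The main result is that equilibrium existence is $\Sigma^1_1$-complete, that is, as hard as deciding whether a computable tree on $\mathbb N$ has an infinite branch. It therefore remains undecidable with an oracle for the halting problem, or for all of first-order arithmetic. The hard games have one voter and two active candidates. They all have the same candidates and issues, whose numbers are large and not optimized.

The construction also rules out criteria that are not algorithms. Along a line segment of games, those with an equilibrium form a non-Borel set (Theorem 2). So no condition built from countably many continuous inequalities in the parameters is necessary and sufficient for existence. Moreover, some games with rational data have equilibria, but no computable one (Corollary 1).

Table 1 lists the lower bounds together with the upper bounds that delimit them.

| problem | games | status |
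|---|---|---|
| equilibrium existence | two candidates in total | always exists (SAK) |
| equilibrium existence | one active candidate | decidable (Theorem 4) |
| equilibrium existence | two active, or unrestricted | $\Sigma^1_1$-complete (Theorems 2, 4) |
| finite-support existence | two active, or unrestricted | $\Sigma^0_1$-complete (Theorems 3, 4) |
| pure existence | unrestricted | decidable (Theorem 4) |
| finding an $\varepsilon$-equilibrium | games with an equilibrium | computable (Theorem 4) |

**Table 1: Results for $u_{plus}$ and $u_{max}$,** on games with rational data.

The constructions are in the main text, and most verifications are in the appendix.

### 1.2 Related Work

Lu et al. (2019) and Estornell et al. (2020) study the control of salience by a single manipulator. SAK introduce the game considered here. Their Theorem 9 describes a candidate who wants to pass a threshold by as little as possible, and so has no best response. We borrow this device. SAK do not study the problem of deciding existence.

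Discontinuous games can lack mixed equilibria (Sion and Wolfe 1957). Dasgupta and Maskin (1986) and Reny (1999) give sufficient conditions for existence, and Khan, Pedersen and Stinchcombe (2026) restore existence by allowing finitely additive strategies. We keep ordinary, countably additive strategies.

Existence problems in election games have been classified within the polynomial hierarchy, for example for primaries (Cleveland, de Keijzer and Polukarov 2026). The closest undecidability results we know are those of Prasad (1991), for games whose strategies are natural numbers, and Ummels and Wojtczak (2011), for concurrent games of infinite duration. Those games have unbounded integers or unbounded time in which to place a computation. A priming game has neither, and we place the computation in the support of one mixed strategy. We know of no earlier proof that equilibrium existence is undecidable for one-shot games with compact polyhedral strategy sets and semialgebraic utilities.

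Several ingredients are standard. Machines are encoded by piecewise affine maps as in Koiran, Cosnard and Garzon (1994) and Siegelmann and Sontag (1995). The high undecidability of programs with unbounded choice is classical (Apt and Plotkin 1986). Hide-and-seek games are a familiar way of forcing uniform randomization (Althöfer 1994; Babichenko, Papadimitriou and Rubinstein 2016).

## 2 Model

We use SAK's model. There are finite sets of voters, of candidates $C$, and of issues $I$. Each voter has quality scores $q_i(c)\ge0$ with $\sum_c q_i(c)\le1$, and initial saliences $s_i\ge0$ with $\sum_i s_i=1$. Each issue has a rate $\rho_i\ge0$.

Candidate $c$ chooses an *investment* $\mathbf w^c\in\mathbb R^I_{\ge0}$ whose total is at most its budget $W^c$. With $\mathbf w=\sum_c\mathbf w^c$, a voter supports $c$ with probability
$$\frac{\sum_i q_i(c)(s_i+\rho_iw_i)}{\sum_i(s_i+\rho_iw_i)}.$$
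The *share* $r(c,\mathbf w)$ is the expected number of votes for $c$ divided by the expected total, which is assumed positive. The *winners* are the candidates with the largest share. The indicator $v(c,\mathbf w)$ is $1/k$ if $c$ is one of $k$ winners, and $0$ if $c$ loses.

**Presidential Elections.** For a constant $V\ge|C|$, the two utilities are
$$u^c_{plus}=V\cdot v(c,\mathbf w)+r(c,\mathbf w),\qquad u^c_{max}=\max\{V\cdot v(c,\mathbf w),\ r(c,\mathbf w)\}.$$
Under $u_{max}$, a winner receives $Vv\ge1$ and a loser receives $r$.

**The Priming Game.** A strategy is a Borel probability distribution over investments. An *equilibrium* is a profile of independent strategies from which no candidate gains by deviating. In an *$\varepsilon$-equilibrium*, no candidate gains more than $\varepsilon$. Inputs to algorithms have rational data, and completeness refers to many-one reductions.

### 2.1 Simplifications

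The lower bounds need only a small part of the model.

**Definition 1.** A game is *simple* if:

- it has one voter (equivalently, identical voters), and $V=|C|$;
- $\sum_cq_i(c)=1$ and $\rho_i=1$ for every issue;
- one issue, denoted $*$, has initial salience $1$;
- two candidates, the *challenger* $a$ and the *defender* $b$, have budget $1$, and the rest have budget $0$.

A *simple family* $(G_\lambda)_{\lambda\in[0,1]}$ consists of simple games with the same candidates and issues. The scores $q_*(c)$ are rational affine functions of $\lambda$, and all other scores are rational constants.

In a simple game,
$$r(c,\mathbf w)=\frac{Y_c}{1+\sum_iw_i},\qquad\text{where } Y_c=q_*(c)+\sum_iw_iq_i(c).$$

## 3 Two Active Candidates

A *transition system* is a nonempty finite union $R\subseteq[0,1]^d\times[0,1]^d$ of rational polytopes, together with a rational affine map $\chi:[0,1]\to[0,1]^d$. A *run from $\lambda$* is an infinite sequence of states $\chi_0=\chi(\lambda),\chi_1,\dots$ such that, for every $n$, we have $(\chi_n,\chi_{n+1})\in R$ and the last coordinate of $\chi_n$ is strictly positive.

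**Theorem 1.** *Fix $u_{plus}$ or $u_{max}$. From a transition system one can compute a simple family such that, for every $\lambda\in[0,1]$:*

*(a) If there is a run from $\lambda$, then $G_\lambda$ has an equilibrium. If the run has finitely many distinct states, then $G_\lambda$ has a finite-support equilibrium.*

*(b) If $G_\lambda$ has an equilibrium, then there is a run from $\lambda$. If the defender's strategy is supported on $n$ investments, then some run has at most $n$ distinct states.*

In the game we build, the challenger can give up some vote share for a chance of winning. No equilibrium allows it to do so. The defender must therefore randomize so that no challenge is worth its price. Each challenge tests the defender's distribution, and passing all the tests amounts to describing a run.

### 3.1 Runs and Tests

A *witness* for $\lambda$ is a random triple $(U,U',\iota)\in R\times\{0,1\}$ such that $U_d>0$ almost surely, and each of
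$$U^{(j)}=\begin{cases}U'&\text{if }\iota=j,\\ \chi(\lambda)&\text{otherwise}\end{cases}\qquad(j=0,1)$$
has the same law as $U$.

**Lemma 1.** *A run yields a witness with countably many values, and finitely many if the run has finitely many states. A witness yields a run, which has at most $n$ states if the witness has at most $n$ values.*

The challenger cannot compare two laws directly. It can only punish the defender for putting too much probability on a set. We therefore express equality of laws by upper bounds on probabilities.

**Definition 2.** A *test system* has *variables* $Z_1,\dots,Z_K$ and a finite set $J$ of *tests*. Each variable ranges over a formal disjoint union of finitely many nonempty rational polytopes, its *pieces*. Each test has a *scope*, which is a set of variables, and two different tests share at most one variable.

A test assigns to each variable in its scope a finite list of *conditions* $\psi(\tau,z)$. Here $\tau\in[-1,2]^d$, $z$ is a value of the variable, and $\psi$ is affine in $(\tau,z)$ on each piece. The value $z$ is *hit* if all its conditions are positive. It is *grazed* if all are nonnegative and one is zero. Every variable has a *mass test*, whose scope is that variable alone and whose list is empty.

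Laws for the variables *$\alpha$-pass* if, for every test and every $\tau$,
$$\sum_{Z_k\text{ in the scope}}\big(\Pr[Z_k\text{ is hit}]+\alpha\Pr[Z_k\text{ is grazed}]\big)\le1.\tag{1}$$

**Lemma 2.** *From a transition system one can compute a test system in which $Z_1$ ranges over $R\times\{0,1\}$. The constant terms of its conditions are rational affine functions of $\lambda$, and all other data are rational constants. Moreover:*

*(a) Every witness $Z_1$ with countably (finitely) many values extends to laws with countably (finitely) many values that $(1/K)$-pass.*

*(b) If laws $\alpha$-pass for some $\alpha>0$, then $Z_1$ is a witness.*

The idea is that the complement of an orthant splits into boxes. An upper bound on the total probability of the boxes is a lower bound on the probability of the orthant.

### 3.2 Hide and Seek

A candidate's winning region is convex, so all the tests must be merged into one polytope. Let $\mathcal P$ be the set of pieces of all the variables. For $P\in\mathcal P$, let $J(P)$ be the set of tests whose scope contains the variable of $P$. Writing $\Delta$ for the probability simplex, a hider and a seeker choose, respectively,
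$$x=(\sigma,(z_P)_P,h)\in X=\Delta(\mathcal P)\times\prod_{P\in\mathcal P}P\times[0,1],$$
$$t=(\pi,\tau,h')\in T=\Delta(J)\times[-1,2]^d\times[0,1].$$

Let $M$ be a rational number exceeding $2|\psi|$ for all conditions, all their arguments, and all $\lambda$. For an integer $N\ge2$, define the following affine *margins* on $T\times X$.

1. **Window margins:** the two functions $\frac1{2N-1}\pm(h-h')$.
2. **Scope margins:** for each piece $P$, the function $\sum_{j\in J(P)}\pi_j+1-2\sigma_P$.
3. **Condition margins:** for each piece $P$, test $j\in J(P)$, and condition $\psi$ of $j$ on $P$, take $2K$ copies of $\psi(\tau,z_P)+M(2-\sigma_P-\pi_j)$.

List the margins as $g_1,\dots,g_L$. Their number $L$ does not depend on $N$. Put $\ell(t,x)=\infty$ if some margin is negative. Otherwise let $\ell(t,x)$ be one plus the number of zero margins. The margins will be the challenger's leads over its rivals, so $\ell$ will count the winners.

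For $0\le\kappa<1/(L+1)$, let $\omega(\ell)=1/\ell-\kappa$ for finite $\ell$, and $\omega(\infty)=0$. A law $\mu$ on $X$ *deters* if
$$\mathbb E_{x\sim\mu}\,\omega(\ell(t,x))\le\frac{\omega(2)}{KN}\qquad\text{for all }t\in T.\tag{2}$$

**Lemma 3.** *For every such $N$ and $\kappa$:*

*(a) Laws with countably (finitely) many values that $(1/K)$-pass yield a deterring law with countably (finitely) many values.*

*(b) A deterring law yields laws that $\alpha$-pass for some $\alpha>0$. If it has at most $n$ values, so does $Z_1$.*

The main concern is that a player may choose an interior point of its simplex. A seeker who blends two tests can catch only the one variable they share. A hider who blends pieces is caught at least as easily as (1) requires of the piece with the largest weight.

### 3.3 Best Response Strategies

We now define $G_\lambda$. It has $n_0=L+3$ *main* candidates: $a$, $b$, a *front-runner* $c_0$, and *rivals* $c_1,\dots,c_L$. One more candidate, the *filler*, collects the remaining votes. Thus $V=L+4$.

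The challenger will select $(t,e)\in T\times[0,1]$, and the defender $(x,f)\in X\times[0,1]$. For a number $\eta\in(0,1]$, fixed below, let
$$y_a=\eta(\tfrac12-e)-3f,\qquad y_b=y_a+2f-1,$$
$$y_{c_0}=y_a+2-4e,\qquad y_{c_l}=y_a-g_l(t,x)\quad(1\le l\le L).$$
Raising $e$ above $\frac12$ takes the challenger past the front-runner. Raising $f$ to $1$ takes the defender past the challenger. Each move costs its maker some vote share.

Write $y_c=y^a_c(t,e)+y^b_c(x,f)+y^*_c$, with the first two terms linear and the last constant. Only $y_c^*$ depends on $\lambda$. Let $B$ be a rational bound on the absolute values of all these terms, valid for all $N$, $\eta$ and $\lambda$. Set
$$\beta=\frac2{2n_0+1},\qquad\gamma=\frac\beta{8n_0},\qquad\zeta=\frac\gamma{10B},\qquad\bar r=\beta+\frac\gamma3.$$
Let $\kappa=0$ for $u_{plus}$ and $\kappa=\bar r/V$ for $u_{max}$. In both cases $\kappa<1/(L+1)$. Finally, choose $N\ge2$ so large that
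$$\eta:=\frac{6V\omega(2)}{\zeta KN}\le1.\tag{3}$$

Besides $*$, there is an issue *owned by $a$* for each vertex of $T\times[0,1]$, and an issue *owned by $b$* for each vertex of $X\times[0,1]$. For a main candidate $c$, and a vertex $i$ owned by $c'\in\{a,b\}$, let
$$q_i(c)=\beta+\gamma\mathbf 1[c=c']+\zeta y_c^{c'}(i),\qquad q_*(c)=\beta+\gamma\mathbf 1[c\notin\{a,b\}]+\zeta y^*_c.$$

On every issue, the filler's score completes the sum to $1$. Since $1-n_0\beta=\beta/2$ and every main score is within $2\gamma$ of $\beta$, the filler's score lies in $[\beta/4,3\beta/4]$. This is below every main score, so the filler never wins. We have defined a simple family.

An investment is *on-message* if the candidate spends its whole budget on its own issues. Such an investment is a convex combination of vertices, and we identify it with the resulting point $(t,e)$ or $(x,f)$. When both investments are on-message, every main candidate has share
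$$r(c,\mathbf w)=\bar r+\zeta y_c/3.\tag{4}$$

**Lemma 4.** *Suppose the investment of $c\in\{a,b\}$ is not on-message. Move all its unspent money, and all its money on issues it does not own, to an issue it owns. Against any opposing investment, this strictly increases the share of $c$ and its lead $Y_c-Y_{c'}$ over every other main candidate. The utility of $c$ strictly increases, unless the utility is $u_{max}$ and $c$ was already the sole winner, in which case it is unchanged.*

Say that the challenger *stays out* if it is on-message with $e=0$.

**Lemma 5.** *Suppose the defender is on-message with $f=0$ and $x\sim\mu$. Then staying out is a best response if and only if $\mu$ deters.*

### 3.4 Nash Equilibrium

**Lemma 6.** *In every equilibrium of $G_\lambda$, almost surely the challenger stays out and the defender is on-message with $f=0$.*

A challenger who sometimes wins and sometimes loses wants the least $e>\frac12$, and there is none. A challenger who always wins is overtaken by a defender who plays $f=1$.

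**Proof of Theorem 1.** (a) By Lemmas 1–3, a run gives a deterring law $\mu$ with countably many values, and finitely many if the run has finitely many states. Let the challenger stay out with any fixed $t$, and let the defender play $(x,0)$ with $x\sim\mu$. The challenger is best responding by Lemma 5.

Against $e=0$, every on-message investment of the defender loses to $c_0$. By (4), it yields $\bar r+\zeta(\eta/2-1-f)/3$, which is maximized at $f=0$, whatever $x$ is. Other investments do no better, by Lemma 4.

(b) By Lemmas 6 and 5, the law of $x$ in an equilibrium deters. Lemmas 3, 2 and 1 turn it into a run, with the stated bound on the number of states. ∎

## 4 Undecidability

A *program* is a counter machine with two additional instructions. One reads the next bit of an infinite input $\xi$ and branches on it. The other, a *guess*, adds an arbitrary natural number to a counter. We encode the input as $\lambda(\xi)=\sum_{i\ge1}2\xi_i3^{-i}$. In particular, $\lambda(1^m0^\infty)=1-3^{-m}$.

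**Lemma 7.** *From a program one can compute a transition system that has a run from $\lambda(\xi)$ if and only if some execution on $\xi$ never halts. For a program without guesses, the run is unique when it exists, and its states encode the successive configurations injectively.*

The strict inequality in the definition of a run is what makes every guess finite.

We use two classical facts.

- **Fact 1** (Kleene; see Rogers 1967, Chapter 16). The set of $m$ for which the $m$-th oracle Turing machine runs forever with some oracle $F:\mathbb N\to\mathbb N$ is $\Sigma^1_1$-complete. In particular, it is not arithmetical.
- **Fact 2** (Kechris 1995, Theorem 27.1). Code each tree on $\mathbb N$ by its characteristic sequence. The trees with an infinite branch form a non-Borel subset of the space of trees.

**Theorem 2.** *For each of $u_{plus}$ and $u_{max}$, there is a simple family such that:*

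*(a) $\{m\in\mathbb N: G_{1-3^{-m}}\text{ has an equilibrium}\}$ is $\Sigma^1_1$-complete;*

*(b) $\{\lambda\in[0,1]: G_\lambda\text{ has an equilibrium}\}$ is not Borel.*

**Proof.** Counter machines can simulate Turing machines (Minsky 1967). So there is a program that, on input $1^m0\xi$, simulates the $m$-th Turing machine with two oracles, $\xi$ and $F$. It reads the bits of $\xi$ and guesses the values of $F$ when they are first needed, and stores them.

Apply Lemma 7 and Theorem 1 to this program. Then $G_{\lambda(1^m0\xi)}$ has an equilibrium exactly when machine $m$ runs forever with $\xi$ and some $F$. Taking $\xi=0^\infty$, Fact 1 gives (a).

For (b), let machine $m_0$ search for an initial segment of $F$ outside the tree coded by $\xi$, and halt if it finds one. Then $G_{\lambda(1^{m_0}0\xi)}$ has an equilibrium exactly when the tree has an infinite branch. The map $\xi\mapsto\lambda(1^{m_0}0\xi)$ is continuous, so a Borel set in (b) would contradict Fact 2. ∎

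Restricting attention to finite supports does not restore decidability.

**Theorem 3.** *For each of $u_{plus}$ and $u_{max}$, there is a simple family in which every $G_{1-3^{-m}}$ has an equilibrium. This game has a finite-support equilibrium if and only if the $m$-th Turing machine halts on empty input. If the machine halts after $n$ steps, the defender mixes over at least $n$ investments in every equilibrium.*

**Proof.** Take a program without guesses that reads $1^m0$ and simulates machine $m$, counting the simulated steps in a separate counter. If the machine halts, the program loops forever without changing its configuration.

There is exactly one run. It has infinitely many distinct states if the machine does not halt. It has finitely many, but at least $n$, if the machine halts after $n$ steps. Now apply Theorem 1. ∎

## 5 General Number of Active Candidates

The following upper bounds show that these results are tight. A *code* for a strategy is a sequence of finitely supported rational distributions whose $k$-th term is within $2^{-k}$ of the strategy in Wasserstein distance. A strategy is *computable* if it has a computable code.

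**Theorem 4.** *For arbitrary priming games with rational data, under $u_{plus}$ or $u_{max}$:*

*(a) Given $n$, it is decidable whether there is an equilibrium with supports of size at most $n$. Hence finite-support existence is in $\Sigma^0_1$, and existence is decidable when one candidate is active.*

*(b) The relation "these codes describe an equilibrium of this game" is arithmetical. Hence equilibrium existence is in $\Sigma^1_1$.*

*(c) There is an algorithm that, given a game and a rational $\varepsilon>0$, either outputs a finite-support $\varepsilon$-equilibrium or correctly reports that no exact equilibrium exists.*

The difficulty in (b) is that there are uncountably many deviations, and rational ones do not suffice because the utilities are discontinuous. Sampling removes this quantifier.

**Corollary 1.** *For each of $u_{plus}$ and $u_{max}$, some simple game with rational data has an equilibrium but no computable equilibrium.*

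**Proof.** In the family of Theorem 2, the set of $m$ for which $G_{1-3^{-m}}$ has a computable equilibrium is arithmetical, by Theorem 4(b). It is therefore a proper subset of the set in Theorem 2(a). ∎

## 6 Conclusions and Discussion

SAK's statement that presidential equilibria need not exist cannot be refined into a decision procedure, or into a Borel criterion, for $u_{plus}$ or $u_{max}$. Two campaigning candidates suffice for this, provided that other candidates are on the ballot.

The lower bounds concern exact equilibria, and the proofs use the model's rule that tied winners divide the prize. Theorem 4(c) shows that exactness matters: for any given $\varepsilon>0$, games with an equilibrium can be told apart from games with no $\varepsilon$-equilibrium.

Two questions remain. We do not know the least total number of candidates for which existence is undecidable. We also do not know whether every presidential game has a mixed $\varepsilon$-equilibrium for all $\varepsilon>0$.

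## Appendix

### A.1 Proofs from Section 3

**Proof of Lemma 1.** Given a run, draw $n\ge0$ with probability $2^{-n-1}$ and put $(U,U')=(\chi_n,\chi_{n+1})$. Let $\iota$ be an independent fair bit. Each $U^{(j)}$ selects $\chi_0$ with probability $\frac12$ and $\chi_{n+1}$ with probability $2^{-n-2}$, so it has the law of $U$.

Conversely, take a witness, and let $\nu$ and $\nu'$ be the laws of $U$ and $U'$. Adding the laws of $U^{(0)}$ and $U^{(1)}$ gives
$$\delta_{\chi(\lambda)}+\nu'=2\nu,$$
where $\delta$ denotes a point mass. In particular, $\delta_{\chi(\lambda)}\le2\nu$ and $\nu'\le2\nu$.

Start a Markov chain $(\chi_n)$ at $\chi(\lambda)$, using a regular conditional law of $U'$ given $U$ as its kernel. This kernel maps $\nu$ to $\nu'$, so by induction the law of $\chi_n$ is at most $2^{n+1}\nu$. The law of $(\chi_n,\chi_{n+1})$ is then at most $2^{n+1}$ times that of $(U,U')$. Hence the chain is almost surely a run. If $\nu$ has finite support, the chain almost surely stays in it. ∎

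**Proof of Lemma 2.** Let $F$ and $G$ be functions of two different variables, affine on each piece, with values in $[0,1]^D$, where $D\le d$. We construct a set $\mathrm{Eq}(F,G)$ of tests and fresh variables that forces $F$ and $G$ to have the same law. The construction is by induction on $D$.

For $1\le i\le D$, define
$$O_0=\{z:z_l>\tau_l\text{ for all }l\le D\},\qquad O_i=\{z:z_l>\tau_l\text{ for }l<i,\ z_i<\tau_i\}.$$
For $i\ge1$, membership in $O_i$ depends only on the first $i$ coordinates.

The auxiliary gadget $\mathrm{Le}(F,G)$ has fresh variables $H^i\in[0,1]^i$ for $1\le i<D$, and contains $\mathrm{Eq}(H^i,(G_1,\dots,G_i))$ for each of them. Put $H^D=G$. The gadget also has one *main test*, on the $D+1$ variables underlying $F,H^1,\dots,H^D$. Its conditions are the inequalities defining $F\in O_0$ and $H^i\in O_i$.

The gadget $\mathrm{Eq}(F,G)$ has fresh variables $A,A'\in[0,1]^D$, and consists of
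$$\mathrm{Le}(F,A),\quad\mathrm{Le}(A,G),\quad\mathrm{Le}(G,A'),\quad\mathrm{Le}(A',F).$$
We verify three properties by induction.

*(i) Two tests of $\mathrm{Eq}(F,G)$ share at most one variable, and no test contains the variables of both $F$ and $G$.*

Within $\mathrm{Le}(F,G)$, different subgadgets have only the variable of $G$ in common. The $i$-th subgadget shares only $H^i$ and the variable of $G$ with the main test, and by induction none of its tests contains both. Any two of the four $\mathrm{Le}$ gadgets in $\mathrm{Eq}(F,G)$ have at most one variable in common. None of the four involves both $F$ and $G$.

*(ii) If the tests of $\mathrm{Eq}(F,G)$ are $\alpha$-passed, then $F$ and $G$ have the same law.*

In $\mathrm{Le}(F,G)$, each $H^i$ has the law of $(G_1,\dots,G_i)$ by induction. Suppose no $\tau_l$ is an atom of $G_l$. Then $G$ almost surely lies in exactly one of $O_0,\dots,O_D$, and the main test gives
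$$\Pr[F\in O_0]\le1-\sum_{i=1}^D\Pr[G\in O_i]=\Pr[G\in O_0].$$
Apply this around the cycle $F,A,G,A'$. We get $\Pr[F\in O_0]=\Pr[G\in O_0]$ whenever the coordinates of $\tau$ avoid a fixed countable set. Such $\tau$ are dense, so these orthant probabilities determine the two laws.

*(iii) If $F$ and $G$ have the same law, the tests of $\mathrm{Eq}(F,G)$ can be $(1/K)$-passed.*

Give each fresh variable of dimension $i$ the law of $(F_1,\dots,F_i)$. For any main test, the left side of (1) is then the expectation of a sum, over its regions, evaluated at the single random point $F$. Any two regions impose opposite inequalities on some coordinate. So a point that is hit in one region is neither hit nor grazed in another, and contributes $1$. A point that is hit in no region contributes at most $1/K$ for each of at most $K$ regions.

We now assemble the system. The variable $Z_1=(U,U',\iota)$ has one piece for each polytope of $R$ and each value of $\iota$. When converting a witness, a point lying in several polytopes is assigned to the first. Let $Z_2$ range over $[0,1]^d$, and $Z_3$ over a single point. Include:

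- the gadgets $\mathrm{Eq}(U,Z_2)$, $\mathrm{Eq}(U^{(0)},Z_2)$ and $\mathrm{Eq}(U^{(1)},Z_2)$;
- a test on $\{Z_1,Z_3\}$, with the condition $-U_d$ for $Z_1$ and the empty list for $Z_3$;
- all the mass tests.

By (i), two tests share at most one variable. The parameter $\lambda$ enters only through the constant $\chi(\lambda)$. Mass tests always hold. The test on $\{Z_1,Z_3\}$ reads $1+\alpha\Pr[U_d=0]\le1$, which holds exactly when $U_d>0$ almost surely.

Part (b) now follows from (ii). Part (a) follows from (iii), giving $Z_2$ the law of $U$. ∎

**Proof of Lemma 3.** Define $\ell'$ like $\ell$, but ignoring the window margins. Then $\ell'\le\ell$. The function $\omega$ is decreasing, and positive on $\{1,\dots,L+1\}$.

(a) Choose $k$ uniformly, draw $Z_k$, and let $P$ be the piece containing it. Put $\sigma_P=1$ and $z_P=Z_k$, and give the other $z_{P'}$ fixed values. Independently, draw $h$ uniformly from $\{0,\frac1{N-1},\dots,1\}$.

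These $N$ points are more than $\frac2{2N-1}$ apart. So for any $t$, both window margins are nonnegative with probability at most $1/N$. It remains to show that $\mathbb E\,\omega(\ell')\le\omega(2)/K$.

The scope margin of the chosen piece is $\sum_{j\in J(P)}\pi_j-1\le0$. Hence $\ell'\ge2$, and $\ell'$ is finite only if $Z_k$ belongs to every test in the support of $\pi$. If this support contains two tests, at most one $k$ qualifies, and the bound follows.

Otherwise $\pi_j=1$ for some $j$. For $j\in J(P)$, the condition margins of $(P,j)$ then equal the conditions themselves. So $\ell'=\infty$ unless $Z_k$ is in the scope of $j$ and is hit or grazed. If it is grazed, then $\ell'\ge2K$, and
$$\omega(\ell')\le\frac1{2K}-\kappa\le\frac{\omega(2)}K.$$
The bound follows from (1) with $\alpha=1/K$.

(b) Fix $(\pi,\tau)$, and sum (2) over the $N$ values $h'=\frac{2i-1}{2N}$. Every $h\in[0,1]$ is within $\frac1{2N}<\frac1{2N-1}$ of one of them, and for that value $\ell=\ell'$. Therefore
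$$\mathbb E_\mu\,\omega(\ell')\le\omega(2)/K.\tag{5}$$

For $x\in X$, let $P$ be the first piece maximizing $\sigma_P$. Let $k(x)$ be the index of its variable, and let $z(x)=z_P$. Every other piece $P'$ has $\sigma_{P'}\le\frac12$. Take $\pi_j=1$, and consider any $x$ whose variable is in the scope of $j$.

- The scope margin of $P$ is $2-2\sigma_P\ge0$. It vanishes only if $\sigma_P=1$.
- The scope margin of another piece $P'$ is at least $1-2\sigma_{P'}\ge0$. It vanishes only if $\sigma_{P'}=\sigma_P=\frac12$. Thus at most one scope margin vanishes in total.
- Each condition margin of $(P,j)$ is at least the corresponding $\psi(\tau,z(x))$.
- Every other condition margin is at least $\psi+M/2>0$.

So $\ell'\le2$ if $z(x)$ is hit, and $\ell'\le L+1$ if it is grazed.

Applied to the mass tests, (5) now gives $\Pr[k(x)=k]\le1/K$ for every $k$. These probabilities sum to $1$, so they all equal $1/K$. Give $Z_k$ the law of $z(x)$ conditioned on $k(x)=k$. Then (5) yields (1) with $\alpha=\omega(L+1)/\omega(2)>0$. Since $Z_1$ is a function of $x$, it has no more values than $\mu$. ∎

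**Proof of Lemma 4.** Let $i$ be an issue owned by $c$, let $j$ be any issue not owned by $c$, and let $c'$ be another main candidate. Since $\zeta B=0.1\gamma$,
$$q_i(c)\ge\beta+0.9\gamma,\qquad q_j(c)\le\beta+0.1\gamma,$$
$$q_i(c)-q_i(c')\ge0.8\gamma,\qquad q_j(c)-q_j(c')\le0.2\gamma.$$
Moving money from $j$ to $i$ therefore raises the share and every lead. Spending unused money on $i$ raises every lead.

The share of $c$ is a weighted average of its quality scores, with weight at least $\frac13$ on $*$. It is thus at most $\beta+0.1\gamma+\frac23\gamma<q_i(c)$. So spending unused money on $i$ also raises the share.

A loser gains from the higher share, and a tied winner becomes the sole winner. A sole winner remains one, and gains under $u_{plus}$. ∎

**Proof of Lemma 5.** By Lemma 4, it suffices to consider on-message responses $(t,e)$. By (4), the challenger's share is $\bar r+\zeta\eta(\frac12-e)/3$, and it is ahead of $b$.

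If $e<\frac12$, it loses to $c_0$. The best such choice is $e=0$, with utility $\bar r+\zeta\eta/6$.

If $e>\frac12$, its victory indicator is $1/\ell(t,x)$. Its expected utility is nonincreasing in $e$. By the choice of $\kappa$, under either utility the limit as $e\downarrow\frac12$ is
$$\bar r+V\,\mathbb E_\mu\,\omega(\ell(t,x)).$$
At $e=\frac12$ it also ties with $c_0$, so its utility is at most this limit.

Staying out is therefore optimal exactly when $V\,\mathbb E_\mu\,\omega(\ell(t,x))\le\zeta\eta/6$ for every $t$. By (3), this is (2). ∎

**Proof of Lemma 6.** In an equilibrium, almost every investment that a candidate draws is a best response. We use this together with Fubini's theorem.

*Step 1: the defender is almost surely on-message.* Otherwise it has a best response that is not on-message. By Lemma 4, the utility must be $u_{max}$, and this response almost surely makes $b$ the sole winner. The equilibrium utility of $b$ is then $V$, so $b$ is almost surely the sole winner in the equilibrium.

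Hence $a$ has a best response against which $b$ is almost surely the sole winner. By Lemma 4, it is on-message. It has $e=0$, since lowering $e$ raises $Y_a$ without changing total spending, which benefits a loser. But against $e=0$, the defender trails $c_0$ with every on-message investment, and by Lemma 4 with every other investment. This is a contradiction.

*Step 2: the challenger loses with positive probability.* Otherwise $b$ has an on-message best response $(x,f)$ against which $a$ is almost surely a winner. It yields at most $V/2+1<V$.

Let $b$ play $(x,1)$ instead. This changes $Y_c$ by the same amount for all main candidates $c\ne b$, so none of them overtakes $a$. Now $b$ leads $a$ by $\zeta$ if $a$ is on-message, and by more if it is not, by Lemma 4. Thus $b$ is almost surely the sole winner and receives at least $V$, a contradiction.

*Step 3: the challenger almost surely stays out.* Consider a best response with which $a$ is a winner with probability $p<1$. By Lemma 4, it is an on-message investment $(t,e)$. Suppose $p>0$. By Step 1, $e\ge\frac12$. The leads of $a$ over $b,c_1,\dots,c_L$ do not depend on $e$.

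- If $e>\frac12$, lowering $e$ slightly preserves the victory indicator and raises the share. Since $p<1$, this is a strict gain under both utilities.
- If $e=\frac12$, raising $e$ slightly removes $c_0$ from the tie whenever $a$ is a winner. This gains at least $pV/|C|^2$, at an arbitrarily small cost in share.

So $p=0$, and then $e=0$ as in Step 1.

By Step 2, a best response with $p<1$ exists. The equilibrium utility of $a$ is therefore below $1$. An investment with $p=1$ would yield at least $V/|C|=1$, so there is none. Hence every best response stays out.

*Step 4: $f=0$ almost surely.* Against a challenger who stays out, the defender loses. By (4), its share is strictly decreasing in $f$. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 7.** A state has one coordinate for the current instruction, coded by a rational label, and one for each counter. It has a further coordinate for the unread input, and a last coordinate, the *fuse*. A counter with value $k$ is stored as $2^{-k}$. In $\chi(\lambda)$, the label is that of the first instruction, all counters have value zero, the input coordinate is $\lambda$, and the fuse is $1$.

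Each transition below also updates the label, and leaves unmentioned coordinates unchanged.

- **Increment.** Halve the counter's coordinate.
- **Test and decrement.** If the coordinate equals $1$, take the zero branch. If it is at most $\frac12$, double it and take the other branch.
- **Read.** If the input coordinate $z$ is at most $\frac13$, replace it by $3z$ and take branch $0$. If $z\ge\frac23$, replace it by $3z-2$ and take branch $1$.
- **Guess.** Move to an auxiliary label, setting the fuse to any value in $[0,1]$. Two transitions leave this label. One requires the fuse to be at most $\frac12$, doubles it, increments the counter, and returns to the auxiliary label. The other resets the fuse to $1$ and moves to the next instruction.
- **Halt.** There is no transition.

Each transition is a rational polytope. Let $R$ be their union, with a loop added at an unused label so that $R$ is nonempty.

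Starting from $\chi(\lambda(\xi))$, the first three kinds of transition follow the program exactly. In a run the fuse is positive, so it can be doubled only finitely many times in succession, and every guess terminates. Conversely, setting the fuse to $2^{-k}$ permits the guess $k$. Thus every run describes a non-halting execution, and every non-halting execution is described by a run.

Without guesses, the fuse stays at $1$ and each state has at most one successor. Distinct configurations have distinct encodings. ∎

### A.3 Proofs from Section 5

The utilities take values in $[0,V+1]$ and are semialgebraic over $\mathbb Q$. We use effective quantifier elimination for the reals (Tarski 1951), and the following uniform law of large numbers.

**Fact 3.** *Let $u(w,x)$ be a function with values in a given bounded interval, semialgebraic over $\mathbb Q$. From $u$ and a rational $\delta>0$, one can compute $n_1$ such that, for every $n\ge n_1$, every law $\mu$, and independent $x_1,\dots,x_n\sim\mu$,*
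$$\mathbb E\sup_w\Big|\frac1n\sum_{i=1}^nu(w,x_i)-\int u(w,x)\,d\mu(x)\Big|\le\delta.$$

Indeed, the sets $\{x:u(w,x)>s\}$, indexed by $(w,s)$, have computably bounded VC dimension (Goldberg and Jerrum 1995). Apply the theorem of Vapnik and Chervonenkis (1971) to these sets, and integrate over $s$.

**Proof of Theorem 4.** (a) The existence of an equilibrium with supports of size at most $n$ is a first-order sentence over the reals, and hence decidable. With one active candidate, an equilibrium exists exactly when that candidate has an optimal investment. This is the case $n=1$.

(b) Fix a profile and a candidate $c$. Let $x_1,x_2,\dots$ be independent samples of the other candidates' investments, and put
$$b_n^c=\mathbb E\sup_w\frac1n\sum_{i=1}^nu^c(w,x_i),$$
where $w$ ranges over the investments of $c$. By Fact 3, $b_n^c$ converges to the supremum of the expected utilities of all deviations of $c$. So the profile is an equilibrium exactly when $\lim_nb_n^c\le\mathbb E\,u^c$ for every $c$.

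By quantifier elimination, both $b_n^c$ and $\mathbb E\,u^c$ are integrals of effectively given bounded semialgebraic functions against products of the coded strategies. It remains to show that such integrals are uniformly arithmetical in the codes.

Consider a set defined by finitely many strict polynomial inequalities over $\mathbb Q$. Its indicator is an increasing limit of computable Lipschitz functions. Its measure is therefore the limit of a sequence computable from the codes.

Since $\mathbf 1[p=0]=1-\mathbf 1[p>0]-\mathbf 1[p<0]$, the indicator of any semialgebraic set over $\mathbb Q$ is a computable integer combination of such indicators. The integral of a bounded semialgebraic function is a limit of finite sums of multiples of the measures of its rational superlevel sets. Each of these steps is arithmetical, as is the property of being a code. Quantifying existentially over the codes gives a $\Sigma^1_1$ statement.

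(c) For each ordered pair $(c,c')$ of candidates, including $c=c'$, apply Fact 3 to $u^c$. Take $x$ to be the investment of $c'$, take $w$ to be all the other investments, and let $\delta=\varepsilon/(2|C|^2)$. Compute an $n$ that works for all pairs.

Suppose an equilibrium exists, and sample $n$ investments from each of its strategies. For some outcome, the $|C|^2$ suprema sum to at most $\varepsilon/2$. Replace the strategies, one at a time, by these empirical distributions. This changes each candidate's expected utility, and that of each of its deviations, by at most $\varepsilon/2$ in total. The result is an $\varepsilon$-equilibrium with supports of size at most $n$.

By quantifier elimination, we can decide whether such a profile exists and, if so, find one with algebraic coordinates. If none exists, the game has no exact equilibrium. ∎
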